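# The Critical Reliability Level for Smooth Approximation of Probability Functions under Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical radial approximation of a probability function under a Gaussian mixture is known to be smooth, with convergent gradients, when the component means strictly satisfy the constraint. We determine how far this hypothesis can be replaced by a condition on the reliability level $p$. We consider mixtures in $\mathbb R^m$, $m\ge2$, with bounded means and with covariances bounded above and below. The constraints are smooth, convex in the random vector, strictly satisfiable, and obey an exponential growth condition. Each mixture has a critical level, defined through the half-space depth of lines. Above it, a single scheme of random lines gives smooth approximations, uniformly convergent gradients and a central limit theorem for all such constraints. Below it, these conclusions fail for every scheme that integrates nonnegative continuous weights along regular $C^2$ curves. The worst-case critical level is exactly $1-1/m$. It is $1-1/\min\{m,2k\}$ for mixtures of $k$ Gaussians, and $1-1/\min\{m,k+1\}$ if their covariances coincide.

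**Keywords** chance constrained optimization · probability functions · Gaussian mixture models · half-space depth

**Mathematics Subject Classification** 90C15 · 65C05 · 52A35

## 1 Introduction

Consider the chance-constrained problem
$$\min f(x)\quad\text{s.t.}\quad \Phi(x):=\mathbb P(g(x,\xi)\le0)\ge p,$$
where $\xi$ is a random vector in $\mathbb R^m$, the function $g\colon\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex in its second argument, and $p\in(0,1)$. To apply a first-order method, one wants a sample approximation $\Phi_N$ that is smooth throughout the feasible region and whose gradient converges to $\nabla\Phi$.

For Gaussian $\xi$, the spherical radial decomposition provides one by integrating exactly along random rays from the mean [7, 11]. It requires the mean to satisfy the constraint strictly. This costs little, since it holds whenever $\Phi(x)>1/2$ and $g(x,\cdot)$ takes a negative value [11].

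Contador, Pérez-Aros and Vilches [2] extended the method to Gaussian mixtures by drawing a component and then a ray from its mean. They proved differentiability, uniform convergence of $\Phi_N$ and $\nabla\Phi_N$, and asymptotic normality. Their *uniform Slater condition* requires almost every component mean to satisfy the constraint with a common margin. No fixed reliability level guarantees this, because a component of small weight may violate the constraint. We therefore ask which level replaces $1/2$ for mixtures, when the rays may be replaced by any family of lines or curves.

We associate with the law $\mu$ of $\xi$ a critical level $p^*(\mu)$. Under the assumptions of Section 2, which include a lower bound on the covariances, we prove the following.

- For $p>p^*(\mu)$, one family of lines, independent of $g$, yields the conclusions of [2] without any condition on the values of $g$ at the means.
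- For $p<p^*(\mu)$, no family of curves does, even if it is designed for the given $g$.
- The supremum of $p^*(\mu)$ is $1-1/m$. Over mixtures of $k$ Gaussians it is $1-1/\min\{m,2k\}$, and with a common covariance it is $1-1/\min\{m,k+1\}$.

In particular, the Gaussian level $1/2$ remains valid for all these mixtures in the plane, but not in any higher dimension.

Several earlier results are close to ours. Radial formulas about a fixed Slater point extend beyond Gaussian laws (see, e.g., [12]). By Rado's theorem [10], some point is a Slater point at all levels above $1-1/(m+1)$. Our level $1-1/m$ is lower, and Section 5 shows that rays from a single center cannot always reach it. Wang and Stadler [13] allow infeasible ray origins for affine systems and obtain almost sure differentiability at a fixed decision. That tangencies create singularities in one-dimensional integration is known from work on preintegration [5, 6]. Our lower bound uses this mechanism and identifies when tangencies are unavoidable.

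The geometric tool behind our upper bound is the center transversal theorem [3, 14]. The depth of lines is also studied in [1, 9], and for $m\ge3$ some line always has depth exceeding $1/m$ by a fixed amount [9]. Our examples show that this gain disappears when a line is needed through every point.

Section 2 introduces the setting. Section 3 contains the positive result. Section 4 gives the lower bound and the worst-case levels, and Section 5 gives planar examples. The proofs of the theorems are collected in the appendix.

## 2 Notation and Preliminaries

Throughout, $m\ge2$ and $p\in(0,1)$. We write $\zeta$ for the uniform probability measure on $\mathbb S^{m-1}$, $\Psi$ for the standard normal distribution function, and $\mathbf e_1,\dots,\mathbf e_m$ for the canonical basis.

### 2.1 Gaussian Mixture Models and Admissible Constraints

The law of $\xi$ is $\mu=\int\mathcal N(\mathfrak z(c),\Sigma(c))\,d\mathfrak m(c)$, where $\mathfrak m$ is a probability measure and $\mathfrak z,\Sigma$ are measurable. We assume that, for some $\eta\ge1$ and all $c$,
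$$\|\mathfrak z(c)\|\le\eta,\qquad \eta^{-1}I\preceq\Sigma(c)\preceq\eta I.\tag{1}$$
Every finite mixture of nondegenerate Gaussians satisfies (1). Under (1), $\mu$ has a continuous positive density $h$ with $h(z)\le C\exp(-\|z\|^2/(4\eta))$.

We call $g$ *admissible* if it is $C^1$, convex in $z$, and satisfies the exponential growth condition of [2] at every point. That is, each $\bar x$ has a neighborhood $U$ and constants $a_0,b_0$ with $\|\nabla_xg(x,z)\|\le a_0\exp(b_0\|z\|)$ on $U\times\mathbb R^m$. We work on the set
$$X_p(g):=\{x:\ \Phi(x)>p,\ \inf_z g(x,z)<0\}.$$

### 2.2 Decompositions along Curves

**Definition 1.** A *curve decomposition* of $\mu$ consists of a probability space $(W,\nu)$, $C^2$ curves $\gamma_w\colon\mathbb R\to\mathbb R^m$ with nowhere vanishing derivative, and continuous integrable functions $\pi_w\colon\mathbb R\to[0,\infty)$. The curves and the functions are jointly measurable in $(w,t)$ and satisfy
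$$\mu(A)=\int_W\int_{\mathbb R}\mathbf 1_A(\gamma_w(t))\,\pi_w(t)\,dt\,d\nu(w)\quad\text{for all Borel sets }A.\tag{2}$$

For an i.i.d. sample $w_1,w_2,\dots$ from $\nu$, put
$$e(x,w):=\int_{\{t:\,g(x,\gamma_w(t))\le0\}}\pi_w(t)\,dt,\qquad \Phi_N(x):=\frac1N\sum_{i=1}^Ne(x,w_i).$$
By (2), $\Phi_N$ is an unbiased estimator of $\Phi$.

The scheme of [2] has $w=(v,c)$ and $\gamma_w(t)=\mathfrak z(c)+t\mathfrak L(c)v$, where $\mathfrak L(c)\mathfrak L(c)^\top=\Sigma(c)$. Its weight $\pi_w$ is the $\chi$-density with $m$ degrees of freedom, extended by zero. Definition 1 also covers recentered rays, integration along a coordinate, importance sampling of directions, and rays transported by a $C^2$ diffeomorphism.

### 2.3 Depth and the Critical Level

The *depth* of a point or a line is the infimum of $\mu(H)$ over the closed half-spaces $H$ containing it. For $u\in\mathbb S^{m-1}$, the line $y+\mathbb Ru$ has depth
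$$D(u,y)=\min_{a\in\mathbb S^{m-1},\ a\perp u}\mu\{z:\langle a,z-y\rangle\ge0\}.$$
Hyperplanes are $\mu$-null, so the minimized function is continuous in $(a,y)$. The compact set $\mathbb S^{m-1}\cap u^\perp$ varies continuously with $u$. Hence $D$ is continuous.

**Definition 2.** The *critical level* of $\mu$ is
$$p^*(\mu):=1-\inf_{z\in\mathbb R^m}\ \max_{u\in\mathbb S^{m-1}}D(u,z).$$

Since $D\le1/2$, we have $p^*(\mu)\ge1/2$. A line that misses a compact convex set lies in a closed half-space disjoint from that set. Therefore
$$\text{a line of depth}\ \ge1-p\ \text{ meets every compact convex set $Q$ with }\mu(Q)>p.\tag{3}$$

We use two published results.

**Center transversal theorem** [3, 14]. *Let $0\le j<d$. Given $j+1$ absolutely continuous probability measures on $\mathbb R^d$, there is a $j$-dimensional affine subspace such that every closed half-space containing it has mass at least $1/(d-j+1)$ for each measure.* The case $j=0$ is Rado's theorem.

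**Esseen's inequality** [4]. *There is an absolute constant $C_0$ such that, for i.i.d. real random variables $Z_1,Z_2,\dots$ and all $L>0$,*
$$\sup_{\theta\in\mathbb R}\mathbb P\Big(\theta\le\sum_{i=1}^NZ_i\le\theta+L\Big)\le\frac{C_0L}{\sqrt{N\,\mathbb E\big[\min\{|Z_1-Z_2|,L\}^2\big]}}.\tag{4}$$

## 3 Gradient of Probability Functions above the Critical Level

Fix $p>p^*(\mu)$. We decompose $\mu$ using only lines of depth at least $1-p$. Define
$$\omega(u,z):=\max\{D(u,z)-(1-p),0\},\qquad \alpha(z):=\int\omega(u,z)\,d\zeta(u),\qquad F:=h/\alpha.$$
The function $\alpha$ is continuous, and it is positive because $p>p^*(\mu)$. Let
$$W:=\{(u,y):u\in\mathbb S^{m-1},\ y\perp u,\ D(u,y)\ge1-p\}.$$
For $w=(u,y)\in W$, put $M(w):=\int_{\mathbb R}F(y+tu)\,dt$ and
$$\gamma_w(t):=y+tu,\qquad \pi_w(t):=\frac{F(y+tu)}{M(w)},\qquad d\nu(w):=\omega(u,y)M(w)\,dy\,d\zeta(u),\tag{5}$$
where $dy$ is Lebesgue measure on $u^\perp$. Equivalently, one draws $\xi$, then draws $u$ with $\zeta$-density $\omega(\cdot,\xi)/\alpha(\xi)$, and conditions on the line $\xi+\mathbb Ru$.

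**Theorem 1.** *Let $\mu$ satisfy (1) and let $p>p^*(\mu)$. Then (5) is a curve decomposition of $\mu$. For every admissible $g$, the set $X_p(g)$ is open, and on it each function $e(\cdot,w)$ is $C^1$, with*
$$\nabla_xe(x,w)=-\sum_{t:\ g(x,y+tu)=0}\pi_w(t)\,\frac{\nabla_xg(x,y+tu)}{|\langle\nabla_zg(x,y+tu),u\rangle|}.\tag{6}$$
*The sum has at most two terms. It is bounded locally in $x$, uniformly in $w$. Moreover, $\Phi$ is $C^1$ on $X_p(g)$ and $\nabla\Phi(x)=\int_W\nabla_xe(x,w)\,d\nu(w)$.*

**Corollary 1.** *In the setting of Theorem 1, let $X\subset X_p(g)$ be compact. With probability one, $\Phi_N\to\Phi$ and $\nabla\Phi_N\to\nabla\Phi$ uniformly on $X$. For each $x\in X$, both $\sqrt N(\Phi_N(x)-\Phi(x))$ and $\sqrt N(\nabla\Phi_N(x)-\nabla\Phi(x))$ converge in law to centered Gaussians. The first limit has variance at most $\Phi(x)(1-\Phi(x))$.*

*Proof.* Both $e$ and $\nabla_xe$ are continuous in $x$, measurable in $w$, and bounded on $X\times W$. These are sufficient conditions for the uniform law of large numbers on a compact set [8, Theorem 2] and for the central limit theorem. The variance bound follows from $0\le e\le1$. ∎

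**Remark 1.** The lower bound on $\Sigma(c)$ in (1) is not assumed in [2]. Once the uniform Slater condition is dropped, it cannot simply be omitted. Take $g(x,z)=z_1-x$ and
$$\mu=(1-\varepsilon)\mathcal N(0,I)+\varepsilon\sum_{j\ge1}2^{-j}\mathcal N(R\mathbf e_1,4^{-j}I).$$
Each term of the series contributes $\varepsilon/\sqrt{2\pi}$ to the derivative at $x=R$, so $\Phi$ is not differentiable there. Yet $\Phi(R)\ge(1-\varepsilon)\Psi(R)$ can be arbitrarily close to $1$.

## 4 Limits of Monte Carlo Approximation along Curves

Call a curve decomposition *$p$-shallow* if, for a set of $w$ of positive probability, there is a $t$ with $\pi_w(t)>0$ at which the tangent line of $\gamma_w$ has depth less than $1-p$. We test decompositions on two admissible constraints:
$$g_1((a,b),z):=\langle a,z\rangle-b,\qquad g_2((y,s),z):=\|z-y\|^2-s.$$

**Theorem 2.** *Let $\mu$ satisfy (1). If $p<p^*(\mu)$, every curve decomposition of $\mu$ is $p$-shallow. For any $p$, a $p$-shallow decomposition has the following properties.*

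*a) For $g=g_1$, there is a compact set $X\subset X_p(g_1)$ such that, with probability one, for all large $N$ the function $\Phi_N$ is neither differentiable nor locally Lipschitz at some point of $X$.*

*b) For $g=g_2$, there is a nonrandom point $x\in X_p(g_2)$ at which one of two alternatives holds. Either $\partial_se(x,w)$ fails to exist with positive probability, or there is a constant $C$ such that*
$$\limsup_{N\to\infty}\ \sup_{\theta\in\mathbb R}\ \mathbb P\Big(|\partial_s\Phi_N(x)-\theta|\le\varepsilon\sqrt{\tfrac{\log N}{N}}\Big)\le C\varepsilon\qquad\text{for all }\varepsilon>0.$$

Part a) excludes uniform convergence of the gradients. Part b) shows that the failure is not confined to points that depend on the sample. At a fixed feasible point, the sampled gradient is either undefined with positive probability or less accurate than $N^{-1/2}$.

We now compute the worst case of the critical level.

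**Theorem 3.** *Let $m\ge2$ and $k\ge1$. Over each of the following classes, $\sup_\mu p^*(\mu)=1-1/q$.*

*a) All mixtures satisfying (1) for some $\eta$, with $q=m$.*

*b) Mixtures of at most $k$ nondegenerate Gaussians, with $q=\min\{m,2k\}$.*

*c) Mixtures of at most $k$ nondegenerate Gaussians with a common covariance, with $q=\min\{m,k+1\}$. The value is the same if the covariances are only required to be proportional.*

Thus, if $p>1-1/q$, Theorem 1 and Corollary 1 apply to every member of the class. If $p<1-1/q$, there is a member for which every curve decomposition has both failures in Theorem 2.

**Remark 2.** We do not decide the endpoint $p=p^*(\mu)$. The lower bound concerns exact integration along curves, and says nothing about other estimators, such as kernel smoothing. We also make no claim about the cost of evaluating $D$ in high dimension.

## 5 Comparison with Radial Schemes: Two Planar Examples

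For $m=2$, Theorem 3 gives $p^*(\mu)=1/2$ for every mixture satisfying (1). The weight $\omega$ is explicit, since the line $\{\langle a,z\rangle=b\}$ has depth $\min\{P,1-P\}$, where
$$P=\int\Psi\Big(\frac{b-\langle a,\mathfrak z(c)\rangle}{\sqrt{a^\top\Sigma(c)a}}\Big)\,d\mathfrak m(c).$$
Suppose that, with positive probability, a scheme uses rays from a point $y$ whose directions have full support. If one line through $y$ has depth less than $1-p$, then the scheme is $p$-shallow, by continuity of $D$.

**Example 1.** Let $\mu=0.99\,\mathcal N(0,I)+0.01\,\mathcal N(4\mathbf e_1,I)$. The line $\{z_1=4\}$ passes through the second mean and has depth at most $0.005+\Psi(-4)<0.01$. Hence the scheme of [2] has both failures of Theorem 2 even at $p=0.99$, and its Slater hypothesis cannot be dropped. The scheme (5) works for every $p>1/2$.

**Example 2.** Let $\mu=\frac13\sum_{j=1}^3\mathcal N(v_j,\tau^2I)$, where $v_1,v_2,v_3$ are the vertices of a triangle. Every point lies in one of the three half-planes on which a barycentric coordinate is at least $1/3$. The mass of each half-plane tends to $1/3$ as $\tau\to0$. Hence, for $p\in(1/2,2/3)$ and small $\tau$, every point lies on a line of depth less than $1-p$. The radial decomposition then fails for every choice of center, whereas (5) works.

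## Appendix A. Differentiability above the Critical Level

*Proof of Theorem 1.* We proceed through three claims. The third adapts the radial argument of [2, 11] to a base point that depends on the line.

**Claim 1.** *Formula (5) defines a curve decomposition, $W$ is compact, and $\pi_w(t)\le C\exp(-t^2/(5\eta))$ uniformly in $w$.*

Choose a closed ball centered at $0$, of radius $R_0$ and mass greater than $p$. By (3), $\|y\|\le R_0$ for $(u,y)\in W$. Hence $W$ is compact.

Fix $z$ and choose $u_0$ with $D(u_0,z)\ge1-p^*(\mu)$. Write $z=y_0+tu_0$ with $y_0\perp u_0$, so that $\|y_0\|\le R_0$ and $|t|\le\|z\|$. For every $u$,
$$D(u,z)=D(u,\,y_0+t(u_0-u)).$$
The function $D$ is uniformly continuous on $\mathbb S^{m-1}\times\{\|y\|\le R_0+1\}$. So there is $\varepsilon\in(0,1)$, independent of $z$, such that $\omega(u,z)\ge(p-p^*(\mu))/2$ whenever $\|u-u_0\|\le\varepsilon/(1+\|z\|)$. Integrating over this cap gives $1/\alpha(z)\le C(1+\|z\|)^{m-1}$, and therefore
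$$F(z)\le C\exp(-\|z\|^2/(5\eta)).$$
It follows that $M$ is finite, continuous and positive on $W$, hence bounded below. This gives the bound on $\pi_w$.

Finally, $\omega(u,y+tu)=\omega(u,y)$, so Tonelli's theorem yields
$$\mu(A)=\int\!\!\int_AF(z)\,\omega(u,z)\,dz\,d\zeta(u)=\int\!\!\int_{u^\perp}\omega(u,y)\int_{\mathbb R}(\mathbf 1_AF)(y+tu)\,dt\,dy\,d\zeta(u).$$
This is (2). Taking $A=\mathbb R^m$ shows that $\nu$ is a probability measure.

**Claim 2.** *For $\bar x\in X_p(g)$, there are an open ball $U\subset X_p(g)$ around $\bar x$ and constants $\beta,R>0$ with the following property. For each $w\in W$, some $t_w\in[-R,R]$ satisfies $g(x,\gamma_w(t_w))\le-\beta$ for all $x\in U$.*

The convex function $g(\bar x,\cdot)$ takes a negative value. Its zero set therefore lies in the boundary of the convex set $\{g(\bar x,\cdot)\le0\}$ and is $\mu$-null. Thus $\mu\{g(\bar x,\cdot)<0\}>p$. For suitable $\beta$ and $R$, the compact convex set
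$$Q:=\{z:\|z\|\le R,\ g(\bar x,z)\le-2\beta\}$$
has mass greater than $p$. By uniform continuity, $g\le-\beta$ on $U\times Q$ for a small ball $U$. In particular $U\subset X_p(g)$. By (3), every line of the decomposition meets $Q$, which proves the claim.

We shrink $U$ so that the growth condition holds on it.

**Claim 3.** *Each $e(\cdot,w)$ is $C^1$ on $U$, formula (6) holds, and $\nabla_xe$ is bounded on $U\times W$.*

Fix $w=(u,y)$ and let $T(x):=\sup\{t:g(x,y+tu)\le0\}\in(t_w,\infty]$. By convexity, $g(x,y+tu)$ is negative for $t_w\le t<T(x)$ and positive for $t>T(x)$. These strict inequalities show that $T$ is continuous as an extended-real function. Hence
$$E(x):=\int_{T(x)}^\infty\pi_w(t)\,dt$$
is continuous, and it vanishes outside the open set $O:=\{x\in U:T(x)<\infty\}$.

On $O$, convexity gives
$$\langle\nabla_zg(x,y+Tu),u\rangle\ge\frac{\beta}{T-t_w}\ge\frac{\beta}{|T|+R}.$$
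By the implicit function theorem, $E$ is $C^1$ on $O$, with gradient
$$G(x)=\pi_w(T)\,\frac{\nabla_xg(x,y+Tu)}{\langle\nabla_zg(x,y+Tu),u\rangle}.$$
By Claim 1 and the growth condition,
$$\|G(x)\|\le C\,(|T|+R)\exp\big(b_0|T|-T^2/(5\eta)\big),$$
with $C$ independent of $(x,w)$. The right side is bounded and tends to $0$ as $T\to\infty$. So $G$, extended by zero, is continuous on $U$.

Let $x\in U\setminus O$ and $x'\in O$. Let $x''$ be the last point of the segment $[x,x']$ outside $O$. Since $E(x'')=E(x)=0$, the mean value theorem on $[x'',x']$ gives
$$|E(x')-E(x)|\le\|x'-x\|\sup_{[x,x']}\|G\|=o(\|x'-x\|).$$
For $x'\notin O$ the left side is zero. Thus $E$ is $C^1$ on $U$ with gradient $G$.

The same argument applies to the left endpoint of the interval $\{t:g(x,y+tu)\le0\}$. Since $1-e(x,w)$ is the sum of the two tail integrals, the claim follows.

The assertions on $\Phi$ now follow from (2) and dominated convergence. ∎

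## Appendix B. Failure below the Critical Level

*Proof of Theorem 2.* Let $p<p^*(\mu)$. The function $z\mapsto\max_uD(u,z)$ is continuous, so it is less than $1-p$ on some open ball $B$. Since $\mu(B)>0$, identity (2) shows that, with positive probability, some $t$ satisfies $\gamma_w(t)\in B$ and $\pi_w(t)>0$. The tangent line there has depth less than $1-p$. So the decomposition is $p$-shallow.

Now take any $p$-shallow decomposition. The event $W_0$ in its definition is measurable, because the condition is open in $t$. For each $w\in W_0$, there are $t_0$ and a unit vector $a$ such that, with $z_0:=\gamma_w(t_0)$,
$$\pi_w(t_0)>0,\qquad a\perp\gamma_w'(t_0),\qquad \mu\{z:\langle a,z-z_0\rangle<0\}>p.\tag{7}$$

*Proof of a).* By countable additivity, there are $p'>p$ and $R$ such that, with positive probability, (7) holds with $p'$ in place of $p$ and with $\|z_0\|<R$. The set
$$X:=\{(a,b):\|a\|=1,\ |b|\le R,\ \Phi(a,b)\ge p'\}$$
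is a compact subset of $X_p(g_1)$. Almost surely, some sample point $w=w_i$ has the property just described. Put $b:=\langle a,z_0\rangle$, so that $(a,b)\in X$.

Since $\langle a,\gamma_w(t)\rangle-b=O((t-t_0)^2)$ and $\pi_w(t_0)>0$, there is $\kappa>0$ with
$$e((a,b+r),w)-e((a,b-r),w)\ge\kappa\sqrt r\qquad\text{for small }r>0.$$
All other summands of $\Phi_N$ are nondecreasing in $b$. Therefore $\Phi_N(a,b+r)-\Phi_N(a,b-r)\ge\kappa\sqrt r/N$ for every $N\ge i$, which proves a).

*Proof of b).* Now $\Phi(y,s)=\mu\{z:\|z-y\|^2\le s\}$, which is continuous. Given $y$, write $\varphi_w(t):=\|\gamma_w(t)-y\|^2$.

**Claim 1.** *There are a point $y$, a compact interval $J$, a sign $\sigma\in\{-1,1\}$ and $\kappa>0$ such that the following hold for all $w$ in a set $W_1$ of positive probability:*

*(i) on $J$, we have $\pi_w>\kappa$, $\ \kappa<\sigma\varphi_w''<1/\kappa$ and $\Phi(y,\varphi_w(\cdot))>p$;*

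*(ii) at both endpoints of $J$, we have $\sigma\varphi_w>v_w+\kappa$, where $v_w:=\min_J\sigma\varphi_w$.*

Fix $w\in W_0$, take $t_0$ and $a$ as in (7), and put $y=z_0-ra$. As $r\to\infty$, the open balls with center $y$ and radius $r$ increase to the open half-space in (7). Moreover,
$$\varphi_w(t_0)=r^2,\qquad\varphi_w'(t_0)=0,\qquad\varphi_w''(t_0)=2\|\gamma_w'(t_0)\|^2+2r\langle a,\gamma_w''(t_0)\rangle.$$
For large $r$ we thus have $\Phi(y,\varphi_w(t_0))>p$ and $\varphi_w''(t_0)\ne0$. So (i) and (ii) hold for some $\sigma$, some rational $\kappa$, and some $J$ with rational endpoints.

These conditions persist under small changes of $y$, so $y$ may also be taken rational. Hence $W_0$ is covered by countably many events of the form (i)–(ii). They are measurable, since they involve only extrema of continuous functions on $J$. One of them has positive probability.

Let $\lambda(A):=\nu\{w\in W_1:v_w\in A\}$.

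**Claim 2.** *There are $\bar v$ with $\Phi(y,\sigma\bar v)>p$ and $c_0>0$ such that $\lambda((\bar v-r,\bar v])\ge c_0r$ for all small $r>0$.*

By (i), the nonzero measure $\lambda$ is carried by the open half-line $\{v:\Phi(y,\sigma v)>p\}$. Choose an interval $[v_0,v_1]$ in this half-line and $c_0>0$ with $\lambda((v_0,v_1])>c_0(v_1-v_0)$. The function
$$v\mapsto\lambda((v_0,v])-c_0(v-v_0)$$
is upper semicontinuous, zero at $v_0$ and positive at $v_1$. It attains its maximum over $[v_0,v_1]$ at some $\bar v>v_0$. Comparing its values at $\bar v$ and $\bar v-r$ proves the claim.

Set $x:=(y,\sigma\bar v)$. Then $\sigma\bar v>0$, so $x\in X_p(g_2)$. Suppose that $Z(w):=\partial_se(x,w)\in[0,\infty)$ exists almost surely, since otherwise the first alternative in b) holds.

**Claim 3.** *For all large $T$, $\ \nu(Z\ge T)\ge c_0\kappa^3T^{-2}$.*

For $w\in W_1$, put
$$E_w(v):=\int_{\{t\in J:\ \sigma\varphi_w(t)\le v\}}\pi_w(t)\,dt.$$
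The level sets of $\varphi_w$ in $J$ have at most two points. Hence, for $s'<s''$,
$$e((y,s''),w)-e((y,s'),w)\ge|E_w(\sigma s'')-E_w(\sigma s')|.\tag{8}$$
By (i) and (ii), $E_w(v_w+r)-E_w(v_w)\ge\kappa\sqrt{2\kappa r}$ for small $r>0$. So $Z(w)$ does not exist if $v_w=\bar v$. It follows that $\lambda(\{\bar v\})=0$.

Suppose now that $0<\bar v-v_w<r\le\kappa$. By (ii), the equation $\sigma\varphi_w(t)=\bar v$ has two simple roots in the interior of $J$. Integrating $((\varphi_w')^2)'=2\varphi_w'\varphi_w''$ from the minimizer of $\sigma\varphi_w$ to either root gives $|\varphi_w'(t)|^2\le2r/\kappa$ there. By (8),
$$Z(w)\ge E_w'(\bar v)=\sum_{\text{roots }t}\frac{\pi_w(t)}{|\varphi_w'(t)|}\ge\kappa^{3/2}r^{-1/2}.$$
Taking $r=\kappa^3T^{-2}$ and applying Claim 2 proves Claim 3.

To conclude, let $Z_i:=Z(w_i)$ and choose $T_0$ with $\mathbb P(Z_2\le T_0)\ge1/2$. Then $\mathbb P(|Z_1-Z_2|\ge T)\ge\frac12\nu(Z\ge T+T_0)$. By Claim 3, there is $c_1>0$ such that, for large $L$,
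$$\mathbb E\big[\min\{|Z_1-Z_2|,L\}^2\big]=\int_0^L2T\,\mathbb P(|Z_1-Z_2|\ge T)\,dT\ge c_1\log L.$$
Apply (4) with $L=2\varepsilon\sqrt{N\log N}$. For large $N$ we have $\log L\ge\frac12\log N$, so the right side of (4) is at most $2C_0\sqrt{2/c_1}\,\varepsilon$. This proves b). ∎

## Appendix C. The Worst-Case Critical Levels

*Proof of Theorem 3.* In each class we show that every point lies on a line of depth at least $1/q$. We then construct mixtures for which every line through $0$ has depth at most $1/q+o(1)$.

**Claim 1.** *For every $\mu$ satisfying (1), $\ p^*(\mu)\le1-1/m$.*

Fix $z$. Apply the center transversal theorem with $j=1$ to $\mu$ and the uniform law on the closed ball of radius $\varepsilon$ about $z$. The resulting line has $\mu$-depth at least $1/m$. It meets the ball, since otherwise a half-space containing it would miss the ball. Letting $\varepsilon\to0$, compactness of the sphere and continuity of $D$ give $\max_uD(u,z)\ge1/m$.

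**Claim 2.** *In class b), $p^*(\mu)\le1-1/(2k)$. If the covariances are proportional and $k<m$, then $p^*(\mu)\le1-1/(k+1)$.*

A line is at least as deep as each of its points, and any two points lie on a line. So it suffices to find one point of the required depth. A component of largest weight has weight at least $1/k$. A closed half-space containing its mean carries at least half of its mass. This mean therefore has depth at least $1/(2k)$.

Suppose that the covariances are proportional and $k<m$. After an affine change of variables, they are multiples of $I$ and the means lie in $V:=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{k-1}\}$. Then $\mu$ is invariant under all orthogonal maps that fix $V$ pointwise.

Let $\mu'$ be the law of the first $k$ coordinates. Rado's theorem gives a point of $\mu'$-depth at least $1/(k+1)$, and its reflection in $V$ has the same depth. Their midpoint $y_0\in V$ also has depth at least $1/(k+1)$, because a half-space containing it contains one of the two points. Any half-space of $\mathbb R^m$ containing $y_0$ can be moved, by an orthogonal map fixing $V$ pointwise, to one whose normal lies in $\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$. Hence $y_0$ has $\mu$-depth at least $1/(k+1)$.

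Claims 1 and 2 give the upper bounds in a), b) and c).

**Claim 3.** *For $2\le q\le m$, there are mixtures $\mu_\tau$ of $\lceil q/2\rceil$ nondegenerate Gaussians with $\liminf_{\tau\to0}p^*(\mu_\tau)\ge1-1/q$.*

We modify the usual extremal configuration for Rado's theorem, which has equal masses at the vertices of a simplex, so that one Gaussian plays the role of two vertices. Let $G$ be a standard normal variable. For each odd $i<q$, let $\xi_0=\mathbf e_i+G\mathbf e_{i+1}$ with probability $2/q$. If $q$ is odd, let $\xi_0=\mathbf e_q$ with the remaining probability $1/q$.

We first show that, for every $u\in\mathbb S^{m-1}$ and $\varepsilon>0$, there is $a\perp u$ with
$$\mathbb P(\langle a,\xi_0\rangle\ge0)\le1/q+\varepsilon.\tag{9}$$
Start from $a=-\sum_{i\le q,\ i\text{ odd}}\mathbf e_i$, for which $\langle a,\xi_0\rangle=-1$. Choose $j$ with $u_j\ne0$, taking $j$ even and at most $q$ if this is possible. Change the coordinate $a_j$ so that $a\perp u$. At most one component is affected, and there are four cases.

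- If $j>q$, the probability in (9) is $0$.
- If $j=q$ is odd, it is at most $1/q$.
- If $j\le q$ is even, it equals $\frac2q\,\mathbb P(a_jG\ge1)\le1/q$.
- If $j<q$ is odd, then $u_{j+1}=0$, so we may also set $a_{j+1}=T>0$. The probability becomes $\frac2q\Psi(a_j/T)$, which tends to $1/q$ as $T\to\infty$.

This proves (9). For $\varepsilon<1/2$, the vector $a$ is necessarily nonzero.

Let $\mu_\tau$ be the law of $\xi_0+\tau G'$, where $G'\sim\mathcal N(0,I)$ is independent of $\xi_0$, and let $D_\tau$ be its depth function. Take any sequences $\tau_i\to0$ and $u^{(i)}\to u$ in $\mathbb S^{m-1}$. Choose $a$ as in (9) and put $a^{(i)}:=a-\langle a,u^{(i)}\rangle u^{(i)}$. Then $a^{(i)}\perp u^{(i)}$ and $a^{(i)}\to a$. By the portmanteau theorem,
$$\limsup_iD_{\tau_i}(u^{(i)},0)\le\limsup_i\mathbb P(\langle a^{(i)},\xi_0+\tau_iG'\rangle\ge0)\le1/q+\varepsilon.$$
Compactness of the sphere gives $\limsup_{\tau\to0}\max_uD_\tau(u,0)\le1/q$, as claimed.

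Taking $q=m$ and $q=\min\{m,2k\}$ completes a) and b).

**Claim 4.** *For $2\le q\le m$, the mixtures*
$$\mu_\theta:=\frac2q\,\mathcal N(\theta\mathbf e_1,I)+\frac1q\sum_{j=3}^q\mathcal N(\theta\mathbf e_j,I)$$
*satisfy $\liminf_{\theta\to\infty}p^*(\mu_\theta)\ge1-1/q$.*

The law $\mathcal N(\theta\mathbf e_j,I)$ gives mass $\Psi(\theta a_j/\|a\|)$ to the half-space $\{\langle a,z\rangle\ge0\}$. Fix $u\in\mathbb S^{m-1}$ and let $\theta$ be large in terms of $m$.

Suppose first that $|u_i|\ge\theta^{-3/4}$ for some $i\ge2$. Set $a_j=-1$ for $j\neq i$ and determine $a_i$ by $a\perp u$. Then $\|a\|\le2\sqrt m\,\theta^{3/4}$. The component with mean $\theta\mathbf e_i$, if there is one, has weight $1/q$. Hence
$$D(u,0)\le\frac1q+\Psi\Big(-\frac{\theta^{1/4}}{2\sqrt m}\Big).$$

Otherwise $|u_i|<\theta^{-3/4}$ for all $i\ge2$. Replacing $u$ by $-u$ if necessary, we may assume $u_1\ge1/2$. Choose $a_2=\pm1$ with $a_2u_2\ge0$, set $a_j=-\theta^{-1/2}$ for $j\ge3$, and determine $a_1$ by $a\perp u$. Then $a_1\le2m\theta^{-5/4}$ and $1\le\|a\|\le2$. Hence
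$$D(u,0)\le\frac2q\,\Psi(2m\theta^{-1/4})+\Psi(-\theta^{1/2}/2).$$

Both bounds are independent of $u$ and tend to $1/q$, which proves the claim. The mixture $\mu_\theta$ has $q-1$ components, so taking $q=\min\{m,k+1\}$ completes c). ∎
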